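# How Many Risk Clusters Does Two-Stage Group Testing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Heterogeneity aware group testing sorts samples into a few risk clusters before pooling them. We ask how many tests this can waste, compared with a design that knows every individual risk. We study noiseless conservative two-stage testing of a large population of independent samples with a known risk distribution. The loss of $C$ clusters is the worst-case ratio between the optimal costs under the best clustering and under full knowledge. Let the average prevalence be at least $p$, with at most $s_{\max}$ samples per pool and $r_{\max}$ tests per sample, and let $M=\min\{s_{\max},1/p\}\ge3$ be finite. We prove that $\Theta(\ln\ln M+(\ln M)/r_{\max})$ clusters are necessary and sufficient to keep the loss below a sufficiently large constant. For fixed $C$ and $M\to\infty$, we determine the loss in three regimes. Without pooling constraints, it is asymptotic to $[\ln(1/p)/(C!\,(\ln2)^2)]^{1/C}$. For fixed $r_{\max}$, it has order $M^{1/(Cr_{\max})}$. When only the pool size is limited and the prevalence is unrestricted, it depends on the parity of $C$: the order is $(\ln s_{\max})^{2/(C+1)}$ for odd $C$ and $(\ln s_{\max}/\ln\ln s_{\max})^{2/C}$ for even $C$.

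**Index Terms**—Pooled testing, group testing, risk stratification, quantization.

## I. INTRODUCTION

Group testing, introduced by Dorfman [1], saves tests by applying them to pools of samples. In its conservative two-stage form, a set of pools is tested in parallel, and every sample that lies in no negative pool is then tested alone. For a homogeneous population, the doubly constant design of Broder and Kumar [2] is close to optimal in this class [3].

Samples usually differ in their probability of being positive, which we call their *risk*. Attia, Chang and Tandon [4] proposed to use this knowledge in a coarse form. They divide the population into $C$ clusters, such as low, medium and high risk, and run a doubly constant design on each. The laboratory then needs only one label per sample and one prevalence per cluster. They compare $C=1,3,6$ on an example and leave the choice of clusters open. They also study two practical limits, on the pool size and on the number of tests per sample.

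The benefit of clustering is measured in [4] against using no risk information. We measure it against using all of it. How much more can the best $C$ clusters cost than complete knowledge of the risks, and how do the pooling limits change the answer?

**Main contributions:** We work with noiseless tests, independent samples and a population size tending to infinity, and we take the worst case over risk distributions with average prevalence at least $p$.

- For every combination of the two limits, we find the number of clusters needed to keep the loss below a sufficiently large constant, up to constant factors (Theorem 1 and Corollary 1).
- For fixed $C$ and no pooling limits, we find the loss as $p\to0$, including its leading constant (Theorem 2).
- For fixed $C$ and a fixed number of tests per sample, we find the order of the loss, which is polynomial rather than polylogarithmic (Theorem 3).
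- For fixed $C$, unrestricted prevalence and a large limit $s_{\max}$ on the pool size alone, we find a parity effect (Theorem 4). One, two and three clusters have losses of order $\ln s_{\max}$, $\ln s_{\max}/\ln\ln s_{\max}$ and $\sqrt{\ln s_{\max}}$, respectively.

All upper bounds are achieved by thresholding the risk and applying the scheme of [4]. All lower bounds hold for arbitrary clusters and arbitrary first stages, including those that mix clusters in a pool.

**Related work:** Disjoint pools for given individual risks are optimized in [5]–[7]. The closest result in group testing is due to Li, Chan, Huang, Kaced and Jaggi [8]. Their adaptive and non-adaptive algorithms divide $N$ samples into $O(\log\log N)$ classes, in which (apart from two tail classes) the logarithms of the risks differ by at most a factor of two. Related binning appears in [9]. The sufficiency of doubly logarithmically many clusters without pooling limits follows the idea of [8]. We are not aware of earlier lower bounds on the number of clusters, or of results on the worst-case loss for a given $C$.

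Clustering is a quantization of side information. For a binary variable, $C$ levels lose $O(C^{-2})$ bits of mutual information [10]. Bhatt, Nazer, Ordentlich and Polyanskiy [11] determine, up to constants, the worst-case *fraction* of mutual information that can be kept, and [12] treats other divergences. These results concern the information gained, which corresponds to the tests saved. They do not determine the ratio of the tests that remain, and under pooling limits the cost is no longer close to a multiple of the entropy. Our proof of Theorem 2 uses two existing ideas: reducing quantization to a staircase approximation of a tail function, as in [11], and randomizing the thresholds, as in online bidding [13].

## II. SYSTEM MODEL

A *risk profile* $\mu$ is a finite list of risks $x_i\in[0,1]$ with population fractions $\alpha_i$. Its average prevalence is $\bar p(\mu)=\sum_i\alpha_ix_i$. Each of $N$ samples independently draws a risk from $\mu$ and is positive with that probability. A test is positive exactly when it contains a positive sample. Testing proceeds as follows.

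- *Stage 1:* The designer sees the risks and chooses pools. Each pool has at most $s_{\max}$ samples, and each sample is in at most $r_{\max}-1$ pools.
- *Stage 2:* Every sample that is in no negative pool is tested individually.

Here $r_{\max},s_{\max}\in\{2,3,\dots,\infty\}$. Let $T^{\rm opt}(\mu)$ be the upper limit, as $N\to\infty$, of the minimum expected number of tests divided by $N$.

A *$C$-clustering* partitions the risks of $\mu$ into at most $C$ nonempty sets, and may depend on $\mu$. Cluster $c$ has population fraction and local prevalence
$$\alpha'_c=\sum_{i\in c}\alpha_i,\qquad \pi_c=\frac1{\alpha'_c}\sum_{i\in c}\alpha_ix_i .$$
Given the cluster labels, the samples are independent and positive with probabilities $\pi_c$. A designer who sees only the labels therefore faces the profile $\nu=(\pi_c,\alpha'_c)_c$. We define the *loss of $C$ clusters* by
$$R_C=\sup_{\mu:\ \bar p(\mu)\ge p}\ \ \min_{\nu}\ \frac{T^{\rm opt}(\nu)}{T^{\rm opt}(\mu)},\tag{1}$$
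where $\nu$ ranges over the $C$-clusterings of $\mu$. A profile with a single risk shows that $R_C\ge1$.

We allow $p=0$, which leaves the prevalence unrestricted, but always assume that
$$M=\min\{s_{\max},1/p\}$$
is finite. We write $A\asymp B$ when $A/B$ lies between two positive constants.

## III. OVERVIEW OF TWO-STAGE TESTING COSTS

The doubly constant design uses $r-1$ independent random partitions into pools of size $s$. At prevalence $x$, its expected number of tests per sample tends to
$$T(x,r,s)=\frac{r-1}{s}+x+(1-x)\big(1-(1-x)^{s-1}\big)^{r-1};\tag{2}$$
see [2] and [3, Theorem 4]. The case $r=1$ is individual testing, with cost $1$. Let $T^*(x)$ be the infimum of (2) over integers $r\le r_{\max}$ and $s\le s_{\max}$. The scheme of [4] has cost
$$T^{\rm dc}(\mu)=\sum_i\alpha_iT^*(x_i)\ \ge\ T^{\rm opt}(\mu).$$

To study (1), we need bounds that are accurate for every profile. The lower bounds of [4, Theorem 1] value every pool at the most favorable composition, so they fall to the average prevalence as one of the risks tends to zero. We instead apply the correlation argument of [3] to each sample separately. Define
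$$h(x)=\min_{1\le r\le r_{\max}}\Big\{\frac{r-1}{s_{\max}}+r\,x^{1-1/r}\Big\},\qquad H(\mu)=\sum_i\alpha_ih(x_i),\tag{3}$$
where $r$ is an integer and the term for $r=1$ equals $1$. The following two lemmas are proved in Appendix A.

**Lemma 1:** For all $r_{\max}$, $s_{\max}$ and $\mu$,
$$\frac{H(\mu)}{2e}\le T^{\rm opt}(\mu)\le T^{\rm dc}(\mu)\le 2H(\mu).$$

Without pooling constraints we need the correct constant $\kappa=1/(\ln2)^2$, known for homogeneous populations from [3] and [14]. Let $\psi(x)=\max\{1,\kappa\ln(1/x)\}$.

**Lemma 2:** If $r_{\max}=s_{\max}=\infty$, then $T^*(0)=0$ and
$$T^{\rm opt}(\mu)\ge\sum_{i:\,x_i>0}\alpha_ix_i\psi(x_i),\qquad T^*(x)\le x\big(\kappa\ln(1/x)+6\big)\quad(0<x\le1).$$

We make no concavity assumption on $T^{\rm opt}$ or $T^*$.

## IV. MAIN RESULTS AND DISCUSSIONS

### A. The Number of Clusters Under General Constraints

The three parameters $p$, $r_{\max}$ and $s_{\max}$ enter our first result (proved in Appendix B) through the single quantity
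$$\Lambda=\min_{1\le r\le r_{\max}}rM^{1/r}.$$

**Theorem 1:** For all $r_{\max}$, $s_{\max}$ and $p$ with $M<\infty$, and all $C\ge1$,
$$\frac1{87}\,\Lambda^{1/(4C)}\ \le\ R_C\ \le\ 44\,\Lambda^{1/\lceil C/2\rceil}.$$
The upper bound is achieved by risk thresholds that do not depend on the profile.

**Corollary 1:** Fix $K>44$. For $3\le M<\infty$, the smallest $C$ with $R_C\le K$ is
$$\Theta\Big(\ln\ln M+\frac{\ln M}{r_{\max}}\Big),$$
with constants depending only on $K$.

Thus dividing samples among more pools can replace finer knowledge of their risks. Dorfman testing ($r_{\max}=2$) needs order $\ln M$ clusters. The requirement decreases in proportion to $1/r_{\max}$ until it reaches order $\ln\ln M$.

### B. The Exact Asymptotic Loss Without Pooling Constraints

We now fix $C$. The following theorem is proved in Appendix C.

**Theorem 2:** Let $r_{\max}=s_{\max}=\infty$. For every fixed $C\ge1$, as $p\to0$,
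$$R_C=(1+o(1))\left(\frac{\ln(1/p)}{C!\,(\ln2)^2}\right)^{1/C}.$$

The idea is that a group with risk $x$ costs about $\psi(x)$ tests per positive. In a cluster, the positives are diluted among the members of lowest risk, so clustering acts like rounding $\psi$ upward to one of $C$ values. We match a random choice of these values with a profile on which no choice does better to first order.

### C. A Bounded Number of Tests per Sample

The next theorem is proved in Appendix D.

**Theorem 3:** Fix $C\ge1$ and $r_{\max}<\infty$. For all $s_{\max}$ and $p$ with $M<\infty$,
$$R_C\asymp M^{1/(Cr_{\max})},$$
with constants depending only on $C$ and $r_{\max}$.

In both Theorems 2 and 3, $R_C\asymp R_1^{1/C}$. That is, $C$ clusters reduce the loss of the heterogeneity unaware approach to its $C$-th root. This rule fails when the pool size is the only effective constraint.

### D. A Bounded Pool Size and the Parity of $C$

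Our last theorem is proved in Appendix E.

**Theorem 4:** Fix $C\ge1$. Let $p=0$, let $s_{\max}$ be finite and sufficiently large, and let $r_{\max}\ge\ln s_{\max}+2$. Then
$$R_C\asymp\begin{cases}(\ln s_{\max})^{2/(C+1)},&C\text{ odd},\\[4pt] \big(\ln s_{\max}/\ln\ln s_{\max}\big)^{2/C},&C\text{ even},\end{cases}$$
with constants depending only on $C$.

In particular, the exponent $1/\lceil C/2\rceil$ in Theorem 1 cannot be lowered for any $C$.

The parity effect arises because a sample has two unavoidable costs: $1/s_{\max}$ for a place in a pool, and $x$ for confirmation if it is positive. The actual cost exceeds the larger of these by an overhead factor. This factor is bounded at both ends of $[0,1]$ and peaks, at order $\ln s_{\max}$, near $x=1/s_{\max}$. With $2j-1$ clusters, one cluster covers the peak and $j-1$ cover each side. One further cluster can refine only one side, and it gains only a factor of order $(\ln\ln s_{\max})^{1/j}$.

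**Remark:** The proofs use the costs only through Lemmas 1 and 2. All four theorems therefore remain true if $T^{\rm opt}$ is replaced by $T^{\rm dc}$ in (1). They also remain true if a risk level may be split at random among clusters. Indeed, each lower bound is proved for $\sum_c\alpha'_cf(\pi_c)$, with $f=h$ or $f(x)=\kappa x\ln(1/x)$. This sum is concave in the splitting probabilities, so its minimum is attained without splitting.

## V. NUMERICAL EXAMPLE AND COMPARISONS

**Comparison of the regimes:** The table lists the losses for small $C$, with $L=\kappa\ln(1/p)$ and $\lambda=\ln s_{\max}$. The first row is asymptotically exact, and the other two are orders of growth.

| Constraint | $C=1$ | $C=2$ | $C=3$ | $C=4$ |
|---|---|---|---|---|
| None | $L$ | $(L/2)^{1/2}$ | $(L/6)^{1/3}$ | $(L/24)^{1/4}$ |
| $r_{\max}=2$ | $M^{1/2}$ | $M^{1/4}$ | $M^{1/6}$ | $M^{1/8}$ |
| Pool size only, $p=0$ | $\lambda$ | $\lambda/\ln\lambda$ | $\lambda^{1/2}$ | $(\lambda/\ln\lambda)^{1/2}$ |

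These are worst-case asymptotic statements. They are not numerical predictions for a particular profile or for a small limit such as $s_{\max}=32$.

**Impact of the number of tests per sample:** Take risks $0$, $0.001$ and $1$ in proportions $1000:16:1$, so that the average prevalence is about $0.1\%$. Let $s_{\max}=\infty$. Evaluating (2) at the best clustering and pooling parameters gives the following values of $T^{\rm dc}$, in tests per $1017$ samples.

| | $C=1$ | $C=2$ | $C=3$ |
|---|---|---|---|
| $r_{\max}=2$ | 63.8 | 7.9 | 2.0 |
| $r_{\max}=\infty$ | 16.2 | 1.39 | 1.25 |

Omitting the third cluster nearly quadruples the cost of Dorfman testing. It adds about $11\%$ when samples may be divided freely.

## VI. CONCLUSION

We studied the worst-case loss from replacing individual risks by $C$ cluster labels in conservative two-stage testing. Keeping the loss below a sufficiently large constant takes $\Theta(\ln\ln M+(\ln M)/r_{\max})$ clusters. For fixed $C$, we found the asymptotic loss without pooling constraints and its order under each of the two constraints.

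The leading constants in Theorems 3 and 4 remain open. We also let $N\to\infty$ first, so our results do not include the extra cost of clusters that are too small to pool efficiently.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

Fix the risks $x_1,\dots,x_N$ of the samples and a first stage. For each pool $t$, put
$$y_t=\sum_{n\in t}x_n,\qquad z_t=1-e^{-y_t}.$$
Pool $t$ is positive with probability at least $z_t$. Sample $n$ is tested in Stage 2 exactly when all its pools are positive. By Harris's inequality [15], increasing events of independent variables are positively correlated. Hence
$$\Pr(n\text{ is tested in Stage 2})\ge\prod_{t\ni n}z_t.\tag{4}$$
The lower bounds below hold for every such design and are then averaged over the risks.

### A. Lemma 1

Write $s=s_{\max}$, and read $x_n/y_t$ as $0$ when $x_n=0$. Every pool satisfies $\sum_{n\in t}(x_n/y_t+1/s)\le2$. By (4), twice the expected number of tests is at least $\sum_nc_n$, where
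$$c_n=\sum_{t\ni n}\Big(\frac{x_n}{y_t}+\frac1s\Big)+\prod_{t\ni n}z_t .$$
It suffices to show that $c_n\ge h(x_n)/e$.

Let sample $n$ have risk $x$ and lie in $r-1$ pools. If $r=1$, then $c_n=1\ge h(x)$. If $r\ge2$ and $x=0$, then $c_n\ge1/s=h(0)$. Otherwise, use $1/y_t\ge1/(e^{y_t}-1)=1/z_t-1$. The AM–GM inequality for the $r-1$ numbers $x/z_t$ together with $\prod_{t\ni n}z_t$ gives
$$c_n\ge\frac{r-1}{s}+rx^{1-1/r}-(r-1)x .$$
If $r\le\ln(1/x)$, then $x\le x^{1-1/r}/e$, so $c_n\ge(1-1/e)h(x)\ge h(x)/e$.

If $r>\ln(1/x)$, let $r'=\max\{1,\lceil\ln(1/x)\rceil\}\le r$. Since $rx^{-1/r}\ge r+\ln(1/x)$,
$$rx^{1-1/r}-(r-1)x\ \ge\ x\ln(e/x)\ \ge\ r'x\ \ge\ \frac{r'x^{1-1/r'}}e .$$
Again $c_n\ge h(x)/e$.

For the upper bound, let $r$ attain the minimum in (3). If $r=1$, test individually. If $x=0$, then $T^*(0)=1/s=h(0)$. Otherwise use pools of size $w=\min\{s,\lceil x^{1/r-1}\rceil\}$, essentially the choice of [4, Lemma 2]. Then $1/w\le1/s+x^{1-1/r}$ and $1-(1-x)^{w-1}\le(w-1)x\le x^{1/r}$. Substituting in (2) gives $T^*(x)\le h(x)+x\le2h(x)$. ∎

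### B. Lemma 2

We use the standard inequality $\ln z\,\ln(1-z)\le(\ln2)^2$ for $0<z<1$. For a pool with $y_t>0$, it gives $1\ge\kappa y_t\ln(1/z_t)$. For $x_n>0$, let $D_n=\sum_{t\ni n}\ln(1/z_t)$. By (4), the expected number of tests is at least
$$\sum_{n:\,x_n>0}\big(\kappa x_nD_n+e^{-D_n}\big).$$
Each summand is at least $x_n(D_n+e^{-D_n})\ge x_n$. Minimizing over real $D_n$ shows that it is also at least $\kappa x_n\ln(e/(\kappa x_n))$. This is at least $\kappa x_n\ln(1/x_n)$ because $\kappa<e$, which proves the lower bound.

The upper bound is immediate for $x=0$, and follows from individual testing for $x>1/2$. Otherwise let $\eta=-\ln(1-x)$, and take $r-1=\lfloor\log_2(1/x)\rfloor$ and $s=1+\lfloor(\ln2)/\eta\rfloor$. Then (2) is at most $\kappa\eta\ln(1/x)+3x$. Since $\eta\le x+x^2/(1-x)$ and $x\ln(1/x)\le1-x$, this is at most $\kappa x\ln(1/x)+(3+\kappa)x$. Finally, $3+\kappa<6$. ∎

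## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

We first record four facts, which are also used in Appendices D and E.

First, Lemma 1 gives
$$\frac1{4e}\frac{H(\nu)}{H(\mu)}\le\frac{T^{\rm opt}(\nu)}{T^{\rm opt}(\mu)}\le4e\,\frac{H(\nu)}{H(\mu)}.\tag{5}$$

Second, $h(x)\ge\max\{x,1/s_{\max}\}$ on $[0,1]$. Hence $H(\mu)\ge1/M$ whenever $\bar p(\mu)\ge p$.

Third, ratios of $H$ are unchanged if population fractions are replaced by proportional weights. A group of weight $n$ and mean risk $x$ then has *mass* $nx$ and *cost* $nh(x)$. Formula (3) defines a nonnegative, nondecreasing, concave function on $[0,\infty)$. Therefore $nh(m/n)$ is nondecreasing in both $n$ and $m$, and
$$\text{a cluster of weight}\ge n\text{ and mass}\ge m\text{ costs at least }nh(m/n).\tag{6}$$

Fourth, suppose that $g(x)=\gamma(x)\max\{x,1/M\}$, and that a cluster lies in an interval on which $\gamma>0$ varies by a factor of at most $b$. Its mean risk $\pi$ lies in that interval. Convexity of $\max\{x,1/M\}$ gives
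$$g(\pi)\le b\cdot(\text{average of }g\text{ over the cluster}).\tag{7}$$

We also use $v(x)=\min_{r\le r_{\max}}rx^{1-1/r}$. We have $v\le h$ everywhere and $h\le2v$ on $[1/M,1]$. Moreover, $Mv(1/M)=\Lambda$.

### A. Upper Bound

Let $g=\max\{h,1/M\}$ and $\gamma(x)=g(x)/\max\{x,1/M\}$. The function $\gamma$ is nondecreasing on $[0,1/M]$ and nonincreasing on $[1/M,1]$. Its values lie in $[1,2\Lambda]$.

Put $j=\lceil C/2\rceil$ and $b=(2\Lambda)^{1/j}$. On each side of $1/M$, take the $j-1$ intervals
$$\{b^i\le\gamma<b^{i+1}\},\qquad 0\le i\le j-2.$$
Add the single interval $\{\gamma\ge b^{j-1}\}$. These $2j-1\le C$ intervals partition $[0,1]$, and (7) applies to each. Thus
$$H(\nu)\le b\sum_i\alpha_ig(x_i)\le b\big(H(\mu)+1/M\big)\le2bH(\mu).$$
By (5), $R_C\le8eb\le16e\Lambda^{1/j}<44\Lambda^{1/j}$.

### B. Lower Bound

Let $b=\Lambda^{1/(2C)}$. Since $R_C\ge1$, we may assume $b\ge4$. The continuous function $v(x)/x$ decreases from $\Lambda$ to $1$ on $[1/M,1]$. For $i=1,\dots,2C$, choose $x_i$ in this interval with $v(x_i)/x_i=b^i$, and give it weight $1/v(x_i)$. Its mass is $b^{-i}$. This profile has average prevalence at least $1/M\ge p$ and total cost at most $4C$.

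For $D\ge1$ and $Dx\le1$, we have
$$v(Dx)\ge\tfrac12\sqrt D\,v(x).\tag{8}$$
Indeed, each term with $r\ge2$ in the definition of $v$ grows by a factor of at least $\sqrt D$. The term with $r=1$ is $1\ge\sqrt{Dx}\ge\sqrt D\,v(x)/2$.

Consider a cluster with $k\ge2$ of the risks, whose extreme indices are $i<i'$. Apply (6) with $n=1/v(x_{i'})$ and $m=b^{-i}$. Then $m/n=b^{i'-i}x_{i'}\le1$. By (8), the cluster costs at least
$$\tfrac12b^{(k-1)/2}\ge\tfrac12(k-1)\sqrt b.$$
The numbers $k-1$ sum to at least $C$ over the clusters. Hence $H(\nu)/H(\mu)\ge\sqrt b/8$. By (5), $R_C\ge\sqrt b/(32e)\ge\Lambda^{1/(4C)}/87$. ∎

### C. Corollary 1

By Theorem 1, $R_C\le K$ requires $C\ge\ln\Lambda/(4\ln(87K))$. It holds as soon as $\lceil C/2\rceil\ge\ln\Lambda/\ln(K/44)$. The smallest such $C$ is therefore $\Theta(1+\ln\Lambda)$.

The inequality $rM^{1/r}\ge r+\ln M$ and the choice $r=\min\{r_{\max},\lceil\ln M\rceil\}$ give
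$$\max\{\ln(eM),\,M^{1/r_{\max}}\}\le\Lambda\le e\ln(eM)\,M^{1/r_{\max}}.$$
Taking logarithms completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $L=\kappa\ln(1/p)$, $\rho=(L/C!)^{1/C}$ and $n=C-1$. We take $p$ sufficiently small throughout. For $u\in[0,1]$ and $1\le j\le C$, define
$$\theta_j(u)=\frac{C!}{(C-j)!}\,\rho^j\,u^{C-j}.$$
Then $\theta_C=L$ and $\int_0^1\theta_1(u)\,du=\rho$. For $1\le j\le n$,
$$\theta_{j+1}=\rho\,\theta_j',\qquad\theta_{j+1}\ge\rho\,\theta_j.\tag{9}$$

### A. Upper Bound

Fix $\varepsilon\in(0,1)$, and assume $\rho\varepsilon^C\ge1$. Let $u$ be uniform on $[\varepsilon,1]$. For $y\ge1$, let $Q_u(y)$ be the smallest of $\theta_1(u),\dots,\theta_n(u)$ that is at least $y$, or $L$ if there is none. We claim that
$$\mathbb E_u\,Q_u(y)\le\Big(\frac{\rho}{1-\varepsilon}+\varepsilon^{-C}\Big)y.\tag{10}$$

If no $j\le n$ has $\theta_j(\varepsilon)<y$, then $Q_u(y)=\theta_1(u)$. Its mean is at most $\rho/(1-\varepsilon)$, so (10) holds.

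Otherwise let $j\le n$ be the largest such index. For $i<j$, (9) gives $\theta_i(u)\le\theta_j(1)/\rho\le\theta_j(\varepsilon)<y$. There are two cases.

- If $\theta_j(u)\ge y$, then $Q_u(y)=\theta_j(u)\le\varepsilon^{-C}y$.
- If $\theta_j(u)<y$, then $Q_u(y)=\theta_{j+1}(u)=\rho\theta_j'(u)$. The integral over these $u$ is at most $\rho y$.

This proves (10).

Now let $\mu$ have average prevalence $\bar p\ge p$. Let $P$ be the risk of a random positive sample, so that $\Pr(P=x_i)=\alpha_ix_i/\bar p$. Put $X=\psi(P)\ge1$. Lemma 2 gives $T^{\rm opt}(\mu)\ge\bar p\,\mathbb EX$.

For a given $u$, assign risk $x$ to the first cluster $j\le n$ with $\psi(x)\le\theta_j(u)$. Assign all other risks, including $0$, to cluster $C$. For $j\le n$ we have $\kappa\ln(1/\pi_j)\le\theta_j(u)$. If cluster $C$ contains a fraction $m>0$ of the positives, then $\pi_C\ge mp$, and
$$m\kappa\ln(1/\pi_C)\le mL+\kappa m\ln(1/m)\le mL+1.$$
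Lemma 2 therefore gives $T^{\rm dc}(\nu)\le\bar p\,(\mathbb EQ_u(X)+7)$. Averaging over $u$ and using (10), some $u$ satisfies
$$\frac{T^{\rm dc}(\nu)}{T^{\rm opt}(\mu)}\le\frac\rho{1-\varepsilon}+\varepsilon^{-C}+7.$$
Letting $p\to0$ and then $\varepsilon\to0$ gives $R_C\le(1+o(1))\rho$.

### B. Lower Bound

*Step 1: An inequality.* For all $u_0,\dots,u_{n+1}\in[0,1]$, with $0^0=1$,
$$\sum_{j=0}^n\binom nj(1-u_j)^j\,u_{j+1}^{\,n-j}\ge1.\tag{11}$$
To see this, order $n$ independent uniform variables as $V_1\ge\dots\ge V_n$. Let $J$ be the largest $j\ge1$ with $V_j\ge u_j$, or $0$ if there is none. If $J=j$, then $j$ of the variables are at least $u_j$ and the others are below $u_{j+1}$. By the union bound, the $j$-th summand is at least $\Pr(J=j)$.

*Step 2: A variable that is expensive to round.* Put
$$\sigma_j(u)=\frac{(1-u)^j}{j!\,\rho^j}\qquad(0\le j\le n).$$
For $1\le j\le n$ and $y\ge0$, let $U_j(y)=\min\{1,(y/\theta_j(1))^{1/(C-j)}\}$. Thus $y\ge\theta_j(U_j(y))$. Define
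$$S(y)=\sum_{j=1}^n\sigma_j(U_j(y)).$$
This function is continuous and nonincreasing. It is at most $e^{1/\rho}-1\le2/\rho$, and it vanishes for $y\ge L/\rho$. The beta integral gives
$$\int_0^\infty S(y)\,dy=\sum_{j=1}^n\frac{C!}{(n-j)!\,j!}\int_0^1u^{n-j}(1-u)^j\,du=n.$$

Take a variable $X_0\ge1$ with $\Pr(X_0>y)=S(y)$ for $y\ge1$. Round it upward to the grid $1+\rho^{-1}\mathbb Z$, and call the result $X$. Then $X$ has finite support in $[1,L]$, and
$$\mathbb EX\le C+1/\rho,\qquad\Pr(X>1)\le2/\rho,\qquad\Pr(X>y)\ge S(y)\quad(y\ge1).$$

Consider any levels $1\le y_1\le\dots\le y_C=L$, and let $X^+$ be the smallest level that is at least $X$. Then
$$\mathbb EX^+=y_1+\sum_{j=1}^n(y_{j+1}-y_j)\Pr(X>y_j).$$
Set $u_j=U_j(y_j)$ for $1\le j\le n$, and $u_0=u_C=1$. Markov's inequality gives $y_j\Pr(X>y_j)\le\mathbb EX$. Hence
$$\mathbb EX^+\ge\sum_{j=0}^n\theta_{j+1}(u_{j+1})\,\sigma_j(u_j)-n\,\mathbb EX\ \ge\ C\rho-C^2,\tag{12}$$
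because the sum equals $C\rho$ times the left side of (11).

*Step 3: The profile.* Let $P=1$ if $X=1$, and $P=e^{-X/\kappa}$ otherwise. Since $X\le L$, we have $P\ge p$. Give each value $x$ of $P$ the population fraction $p\Pr(P=x)/x$. These fractions sum to at most $1$, and we assign the remainder to risk $0$.

The resulting profile $\mu$ has average prevalence $p$, and $P$ is the risk of a random positive sample. By Lemma 2 and $T^*(1)=1$,
$$T^{\rm opt}(\mu)\le T^{\rm dc}(\mu)\le p\big(\mathbb EX+6\Pr(X>1)\big)\le p\,(C+13/\rho).\tag{13}$$

*Step 4: An arbitrary clustering.* Fix a $C$-clustering $\nu$ of $\mu$. Let $\Pi$ be the local prevalence of the cluster containing $P$, and put $\xi=\kappa\ln(L/\Pi)\ge1$. We have
$$\mathbb E[\Pi/P]\le\frac1p\sum_c\alpha'_c\pi_c=1.$$
If $X>\xi$, then $X=\kappa\ln(1/P)$, and so $\Pi/P>L$. Therefore $\Pr(X>\xi)\le1/L$.

Some cluster has local prevalence at most $p$. Either it has no positives, or its value of $\xi$ is at least $L$. Hence $\xi$ takes at most $n$ values below $L$. Use these values as levels, and complete the list with copies of $L$. Then
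$$X^+\le\xi+L\,\mathbf 1\{X>\xi\}.$$
By Lemma 2 and (12),
$$T^{\rm opt}(\nu)\ge p\,\mathbb E[\kappa\ln(1/\Pi)]=p\,(\mathbb E\xi-\kappa\ln L)\ge p\,(C\rho-C^2-1-\kappa\ln L).$$
Since $\ln L=o(\rho)$, dividing by (13) gives $R_C\ge(1-o(1))\rho$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Write $r=r_{\max}$, $\beta=1-1/r$ and $g(x)=\max\{x^\beta,1/M\}$. On $[0,1]$, (3) gives $x^\beta\le h(x)\le2r\,g(x)$. In particular, $\sum_i\alpha_ig(x_i)\le2H(\mu)$ when $\bar p(\mu)\ge p$.

### A. Upper Bound

Divide $[0,1]$ into at most $C$ intervals on each of which $g$ varies by a factor of at most $M^{1/C}$. For one resulting cluster, let $G$ and $G_{\max}$ be the average and maximum of $g$, and let $\pi$ be the mean risk. Each of its risks satisfies $x\le g(x)^{1/\beta}\le g(x)\,G_{\max}^{1/\beta-1}$. Thus
$$\pi^\beta\le G^\beta G_{\max}^{1-\beta}=G\,(G_{\max}/G)^{1/r}\le G\,M^{1/(Cr)}.$$
Also $1/M\le G$, so $g(\pi)\le GM^{1/(Cr)}$. Summing over the clusters gives $H(\nu)\le4rM^{1/(Cr)}H(\mu)$, and (5) applies.

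### B. Lower Bound

Since $R_C\ge1$, we may assume $M>C+1$. Let $b=(M/(C+1))^{1/C}$. For $i=0,\dots,C$, take risk $b^{-i/\beta}$ with weight $b^i$. The total weight is at most $M$ and the total mass is at least $1$, so the average prevalence is at least $p$. Each of these groups costs at most $2r$.

Every $C$-clustering puts two indices $i<i'$ together. By (6), their cluster costs at least
$$(b^{i'})^{1-\beta}\,(b^{i-i/\beta})^\beta=b^{(i'-i)/r}\ge b^{1/r}.$$
Hence $H(\nu)/H(\mu)\ge b^{1/r}/(2r(C+1))$, and (5) completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 4

Write $s=s_{\max}=M$, $\lambda=\ln s$ and $j=\lceil C/2\rceil$. Define $b$ by
$$b^j=\lambda\quad(C\text{ odd}),\qquad b^j=\lambda/\ln\lambda\quad(C\text{ even}).$$
We must show that $R_C\asymp b$. Throughout, $s$ is sufficiently large in terms of $C$.

### A. Estimates for $h$

First,
$$h(x)\ge x\ln(e/x)\quad(0<x\le1),\qquad h(x)\le4x\ln(e/x)\quad(1/s\le x\le1).\tag{14}$$
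The lower bound follows from $rx^{-1/r}\ge r+\ln(1/x)$. For the upper bound, take $r=\max\{1,\lceil\ln(1/x)\rceil\}\le r_{\max}$ in (3).

Second, for $0<x\le1/s$ and $d=\ln(e/(sx))\ge1$,
$$\max\Big\{1,\frac\lambda{2d}\Big\}\le s\,h(x)\le8\Big(1+\frac\lambda d\Big).\tag{15}$$
To prove this, note that $s$ times the $r$-th term of (3) equals
$$r-1+r\exp\Big(\frac{\lambda-(r-1)(d-1)}r\Big).$$
At $r=1+\lceil\lambda/d\rceil\le r_{\max}$ the exponent is at most $1$, which gives the upper bound. For any $r$, either $r-1\ge\lambda/(2d)$, or the last summand is at least $re^{\lambda/(2r)}\ge\lambda/2$. Together with $h\ge1/s$, this gives the lower bound.

Define
$$\gamma(x)=\begin{cases}1+\lambda/\ln(e/(sx)),&0<x\le1/s,\\ \ln(e/x),&1/s\le x\le1,\end{cases}$$
with $\gamma(0)=1$. It increases from $1$ to $1+\lambda$ and then decreases to $1$. By (14) and (15), the function $g(x)=\gamma(x)\max\{x,1/s\}$ satisfies $g/3\le h\le8g$.

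### B. Upper Bound

For odd $C$, the bound follows from Theorem 1, since $\Lambda\le e(\lambda+1)$.

Let $C=2j$. Take the intervals $\{b^i\le\gamma<b^{i+1}\}$ to the right of $1/s$ for $0\le i\le j-1$, and to the left of $1/s$ for $0\le i\le j-2$. Inequality (7) applies to these $2j-1$ intervals. The remaining risks form one central interval.

On the central interval,
$$g(x)\ge b^{j-1}/s\qquad\text{and}\qquad g(x)\ge b^jx.$$
The first inequality holds by construction, as does the second for $x\ge1/s$. For $0<x<1/s$, put $y=sx$. Then $g(x)/x\ge\lambda/(y\ln(e/y))\ge\lambda\ge b^j$.

Let $\pi$ be the mean risk of the central cluster, and let $G$ be its average of $g$. Then $G\ge b^{j-1}/s$ and $G\ge b^j\pi$. If $s\pi\ge b^{-1/2}$, then
$$g(\pi)\le(1+\lambda)\sqrt b\,\pi\le2\sqrt b\,(\ln\lambda)\,G\le bG.$$
If $s\pi<b^{-1/2}$, then $\ln b\ge(\ln\lambda)/(2j)$ gives
$$g(\pi)\le\frac1s\Big(1+\frac{2\lambda}{\ln b}\Big)\le\frac{5j\,b^j}s\le5j\,bG.$$
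Summing over all clusters gives $H(\nu)\le120j\,b\,H(\mu)$, and (5) applies.

### C. Lower Bound

For a level $a\in[1,\lambda]$, define two kinds of groups:

| Group | Risk | Weight | Mass |
|---|---|---|---|
| High, level $a$ | $e^{1-a}$ | $e^{a-1}/a$ | $1/a$ |
| Low, level $a$ | $e^{1-\lambda/a}/s$ | $s/a$ | $e^{1-\lambda/a}/a$ |

By (14) and (15), each group costs at most $16$. Take a high group and a low group at each level $1,b,\dots,b^{j-1}$. For even $C$, add a high group at level $b^j$. In both cases there are $C+1$ groups with distinct risks, so some cluster contains two of them. We use (6) to show that this cluster costs at least $b/4$.

*Two high groups, at levels $a$ and $a'\ge ba$.* Take $n=e^{a'-1}/a'$ and $m=b/a'$. Since $a'\ge b$, we have $m/n=be^{1-a'}\le1$. By (14), the cost is at least $(b/a')(a'-\ln b)\ge b/2$.

*Two low groups, at levels $a$ and $a'\ge ba$.* Take $n=sb/a'$ and $m=e^{1-\lambda/a'}/a'$. Since $a'\le\lambda/b$, the value of $d$ at $m/n$ is $\lambda/a'+\ln b\le2\lambda/a'$. By (15), the cost is at least $(b/a')\,\lambda/(2d)\ge b/4$.

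*A low and a high group, both at levels at most $b^{j-1}$.* Take $n=sb^{1-j}$ and $m=b^{1-j}$. By (14), the cost is at least $b^{1-j}\lambda\ge b$.

*A low group and the high group at level $b^j$, for even $C$.* Take $n=sb^{1-j}$ and $m=b^{-j}$. By (15), the cost is at least
$$\frac{b^{1-j}\lambda}{2(1+\ln b)}=\frac{b\ln\lambda}{2(1+\ln b)}\ge\frac b4.$$

Thus every $C$-clustering has $H(\nu)/H(\mu)\ge b/(64(C+1))$, and (5) completes the proof. ∎
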